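\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\xb}{\mathbf x}
\newcommand{\Wb}{\mathbf W}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hO}{\widehat O}
\newcommand{\hOm}{\widehat\Omega}
\newcommand{\Lt}{L_{\mathrm{test}}}

\title{Benign Overshoot of Stochastic Gradient Descent:\\ Large Learning Rates Erase Memorized Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

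\begin{document}
\maketitle

\begin{abstract}
The theory of ``benign oscillation'' for two-layer $\mathrm{ReLU}^2$ convolutional networks restricts the learning rate so that oscillating neurons never change sign. We ask what stochastic gradient descent (SGD) learns when they do. Let $c$ be the learning rate, normalized so that fitting an example by its noise becomes unstable at $c=1$. In a high-dimensional signal-noise model with low signal-to-noise ratio, we prove that the eventual test loss is asymptotically $1/2$ for $c<1$, $1/(2c^2)$ for $1<c<c_\star$, and $0$ for every fixed $c>c_\star$, where $c_\star=3\sqrt3/2-1$. The jump at $c_\star$ comes from a mechanism that we call \emph{benign overshoot}. SGD starts to memorize each noise patch and then overshoots. After logarithmically many epochs, every neuron is permanently inactive on every training noise patch. The network then fits the data by the signal alone, however weak the signal is. If most examples also carry a strong feature, the network first learns that feature and later discards it, provided each class has one example without it. We make no assumption on the training trajectory and no change to SGD.
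\end{abstract}

\section{Introduction}

A network trained with a small learning rate tends to fit each example with its most prominent pattern. When the noise in the inputs is more prominent than the signal, this means memorizing noise and generalizing poorly \citep{cao,kou}. \citet{lu} proposed that a large learning rate helps through \emph{oscillation}: the residuals of an oscillating network have a positive time average, which slowly amplifies weak features. They study oscillation driven by a strong feature, under the hypothesis that it persists. At the end of their Section~3 they remark, without proof, that the same mechanism should help at low signal-to-noise ratio (SNR).

Their analysis rests on \emph{sign stability} (their Lemmas~B.6 and~D.2). The learning rate is capped so that a downward swing never carries an active neuron across zero. This looks like a technical condition that separates useful training from breakdown. We ask what lies on its other side: \emph{what does SGD learn when the oscillation is large enough to break sign stability?}

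When the oscillating pattern is the noise, the best generalization occurs exactly where sign stability fails. Oscillation alone never brings the signal's share of the output above about $0.374$. Once the neurons overshoot zero, that share jumps to $1$. The reason is that
\begin{center}
\emph{a neuron that overshoots on a noise patch is switched off on that patch,\\ and no other example can switch it back on.}
\end{center}
The network thereby loses the ability to memorize its own training set, but keeps the ability to learn the signal.

\subsection{Outline of the Paper}
Section~\ref{sec:setting} gives the model. Section~\ref{sec:single} explains the mechanism on one example, and Section~\ref{sec:main} states the theorems. Complete proofs are in the appendices.

\subsection{Our Contributions}

\paragraph{Exact erasure of noise memorization.}
Above the normalized learning rate $c_\star=3\sqrt3/2-1\approx1.598$, the contribution of the training noise to the output becomes exactly zero within $O(\log d)$ epochs and stays zero. This holds for arbitrarily large constant rates. The training loss then tends to zero and the test loss is $o(1)$, with no lower bound on the SNR.

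\paragraph{A discontinuous phase diagram.}
We also determine the outcome below $c_\star$. For $1<c<c_\star$, oscillation raises the signal's share to $1-1/c$ and no further. This proves a quantitative form of the remark of \citet{lu}. It also shows that $c_\star$ is sharp: the test loss drops there from about $0.196$ to $0$.

\paragraph{Weak feature learning from one example per class.}
In the full model of \citet{lu}, with a strong feature weaker than the noise, overshoot yields a network that uses only the weak feature. One example per class without the strong feature suffices. Their large learning rate theorem needs $n\cdot\mathrm{SNR}^2\gtrsim1$ up to logarithms. Ours allows this quantity to be polynomially small.

\subsection{Related Works}

\paragraph{Large learning rate training.}
The edge of stability \citep{cohen,damian} suggests the value $1-1/c$ in our middle regime, since it is the least signal share that makes an interpolating solution stable. It does not predict the jump. The closest dynamical work is that of \citet{chaos}. They reduce gradient descent with a quadratic activation on orthogonal data to a cubic map, which is the map we use before rectification. Their dynamics converge for $c\le1$, are periodic or chaotic up to $c=2$, and diverge beyond. A sign change has no effect on a quadratic activation, so erasure does not occur there. \citet{liang} study chaos in matrix factorization, and \citet{ahn} show that large steps produce negative biases in a simplified sparse coding model. \citet{andr} and \citet{meltzer} observe sparser activations at large learning rates. The latter conjecture that this sparsity explains the good generalization in their experiments. We prove such a link in the patch model.

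\paragraph{Feature learning at low SNR.}
\citet{cao} and \citet{kou} identify SNR thresholds below which small-step gradient descent overfits harmfully. The closest results that overcome these thresholds modify the algorithm. \citet{sam} show that the ascent step of sharpness-aware minimization temporarily deactivates neurons on noise patches, which bounds memorization. The idea that deactivation protects against noise is therefore already in their work. \citet{huang} flip labels at random during training, and obtain small test error while the training loss stays of constant order. Both papers use the logistic loss and have milder dimension requirements than ours. Here unmodified SGD on the squared loss deactivates the neurons permanently and drives the training loss to zero.

\paragraph{Tools.}
The escape of orbits from a chaotic interval is a boundary crisis in the sense of \citet{goy}. We quantify it by the standard bounded distortion argument \citep{falconer}. We also use the signal-noise decomposition of \citet{cao}, a logarithmic version of the residual accumulation argument of \citet{lu}, and an entropy potential from the mirror descent view of quadratic parametrizations \citep{even}.

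\section{Problem Setting}\label{sec:setting}

We use the data, network and algorithm of \citet{lu}.

\paragraph{Data generation model.}
Fix orthogonal vectors $\ub,\vb\in\mathbb R^d$ with $\vb\ne0$, and let $\Pi$ be the projection onto $\{\ub,\vb\}^\perp$. The label $y$ is uniform on $\{\pm1\}$. With probability $1-\rho$ the input is \emph{strong}, $\xb=(y\ub,y\vb,\bxi)$. Otherwise it is \emph{weak}, $\xb=(\widetilde{\bxi},y\vb,\bxi)$. All noise patches are independent $N(0,\sigma_p^2\Pi)$ vectors. The case $\ub=0$ is the \emph{signal-noise model}; with $\rho=0$ it is the model of \citet{cao}. We call an example \emph{plain} if it is weak or if $\ub=0$.

\paragraph{Two-layer CNN and SGD.}
With $z_+=\max\{z,0\}$, the network is
\[
f(\xb;\Wb)=\sum_{j=\pm1}\frac jm\sum_{r=1}^m\sum_{p=1}^3\ip{\wb_{j,r}}{\xb^{(p)}}_+^2 .
\]
The initial weights have independent $N(0,\sigma_0^2)$ entries. We run SGD on the loss $(f-y)^2/2$ over $n$ independent examples. Each epoch visits every example once. The orders are arbitrary but independent of the data and initialization, which covers cyclic SGD and random reshuffling. If step $t$ uses example $i$, its residual is $\ell_t=1-y_if(\xb_i;\Wb^{(t)})$ and
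\begin{equation}\label{eq:sgd}
\wb_{j,r}^{(t+1)}=\wb_{j,r}^{(t)}+\frac{2\eta}m\,jy_i\,\ell_t\sum_{p=1}^3\ip{\wb_{j,r}^{(t)}}{\xb_i^{(p)}}_+\,\xb_i^{(p)} .
\end{equation}
The normalized learning rates of the three kinds of patch are
\[
a=\frac{2\eta\|\ub\|^2}m,\qquad b=\frac{2\eta\|\vb\|^2}m,\qquad c=\frac{2\eta\sigma_p^2d}m .
\]
Thus $\mathrm{SNR}^2=\|\vb\|^2/(\sigma_p^2d)=b/c$.

\paragraph{Signal learning and noise memorization.}
For each class $j$, define
\[
A_j^\pm=\frac1m\sum_r\ip{\wb_{\pm j,r}}{j\ub}_+^2,\qquad
B_j^\pm=\frac1m\sum_r\ip{\wb_{\pm j,r}}{j\vb}_+^2,
\]
and put $A_j=A_j^+-A_j^-$ and $B_j=B_j^+-B_j^-$. A \emph{preactivation} of example $i$ is a number $z=\ip{\wb_{j,r}}{\bxi}$, where $\bxi$ is a noise patch of that example. It is \emph{aligned} if $j=y_i$ and \emph{opposed} otherwise. Let $X_i=(m^{-1}\sum z_+^2)^{1/2}$, summed over the aligned preactivations of example $i$, and define $Y_i$ in the same way from the opposed ones. Then
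\[
y_if(\xb_i;\Wb)=\mathbf 1\{i\text{ is strong}\}A_{y_i}+B_{y_i}+X_i^2-Y_i^2 .
\]
We measure generalization by $\Lt=\mathbb E(f(\xb;\Wb)-y)^2/2$ on a fresh example. The classification error is at most $2\Lt$.

\section{Understanding the Overshoot: Single Training Data Case}\label{sec:single}

For motivation, consider one example that consists of one noise patch of squared norm $\sigma_p^2d$, and ignore the opposed neurons. A step multiplies every positive preactivation by $1+c(1-X^2)$ and leaves the others fixed. In the variable $s=X\sqrt{c/\mu}$, where $\mu=1+c$, this is
\[
s\longmapsto G_\mu(s)_+,\qquad G_\mu(s)=\mu s(1-s^2).
\]
The memorizing solution $X=1$ is a fixed point with multiplier $1-2c$. The maximum of $G_\mu$ on $[0,1]$ is $\mu/\mu_\star$, where $\mu_\star=3\sqrt3/2=1+c_\star$.

\paragraph{Convergence and oscillation.}
For $c<1$ the fixed point attracts and the noise is memorized. For $1<c<c_\star$ it repels, but orbits remain in $(0,1)$. A signal with share $B$ changes the multiplier to $1-2c(1-B)$. We therefore expect oscillation to stop helping at $B=1-1/c$.

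\paragraph{Overshoot.}
For $c>c_\star$, an interval of states is mapped above $1$. From there the next multiplier is negative, so all active neurons turn off together. Some orbits avoid this interval forever, but the next proposition shows that most orbits enter it quickly. It also provides a margin, which we need in order to tolerate the other examples.

\begin{proposition}[Escape with a margin]\label{prop:escape}
Let $\mu>\mu_\star$. There are $K>0$ and $\theta\in(0,1)$, depending only on $\mu$, with the following property. Let $\bar s,\zeta\in(0,1/2)$, let $h\ge1$ be an integer, and put $k_0=\lfloor\log_\mu(1/(2\bar s))\rfloor$. For $s_0\in(0,\bar s]$ write $s_k=G_\mu^k(s_0)$ and $\tau=\min\{k:s_k>1\}$. Then
\begin{equation}\label{eq:growth}
\mu^ks_0/2\le s_k\le\mu^ks_0\le1/2\qquad(k\le k_0).
\end{equation}
Outside a set of $s_0$ of Lebesgue measure at most $K\bar s(\theta^h+\zeta)$, we have $\tau\le k_0+h$ and $|s_k-1|\ge\zeta$ for all $k\le\tau$.
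\end{proposition}

The proof is in Appendix~\ref{app:escape}. With $n$ examples there are $n$ such maps, coupled through the signal and through the correlations between noise patches. The maps amplify this coupling exponentially. We show that all of them escape before it matters.

\section{Main Theory}\label{sec:main}

\subsection{Key Conditions and Assumptions}

\begin{assumption}\label{ass}
For a small constant $\kappa>0$: (i) $\log d\le m\le d^\kappa$ and $\log d\le n\le d^\kappa$; (ii) $\sigma_0\sigma_p\sqrt d=d^{-1/4}$; (iii) $0<nb\le\kappa$.
\end{assumption}

Condition (i) says that the dimension is a large polynomial in the width and sample size. Condition (ii) makes the initial preactivations small, yet larger than the interference between noise patches. This initialization is larger than that of \citet{lu}. Condition (iii) is the low SNR regime $n\cdot\mathrm{SNR}^2\le\kappa/c$. It places no lower bound on the signal.

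\subsection{Main Theoretical Results}

\begin{theorem}[Three regimes of the learning rate]\label{thm:main}
Let $\ub=0$. Fix $\gamma\in(0,1)$ and $c>0$ with $c\notin\{1,c_\star\}$. There is $\kappa>0$ such that, under Assumption~\ref{ass} and for large $d$, the following hold for both $j=\pm1$ with probability $1-O(d^{-\kappa})$.
\begin{enumerate}
\item[(i)] If $c<1$, the training loss tends to zero, while $|B_j|\le d^{-1/4}$ and $|\Lt-1/2|\le\gamma$ at all times.
\item[(ii)] If $1<c<c_\star$, then at all sufficiently large times
\[
\Big|B_j-\Big(1-\frac1c\Big)\Big|\le\gamma,\qquad\Big|\Lt-\frac1{2c^2}\Big|\le\gamma .
\]
\item[(iii)] If $c>c_\star$, there is $t_1=O(n\log d)$ such that every preactivation of every training example is negative at all times $t\ge t_1$. There is also $t_2=O(b^{-1}\log(d/b))$ such that for all $t\ge t_2$,
\[
0<1-B_j\le d^{-1}e^{-b(t-t_2)/4},\qquad\Lt\le d^{-0.9}.
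\]
\end{enumerate}
In cases (i) and (ii), $\min_iX_i=\Omega(1)$ at all times after $O(\log d)$ epochs.
\end{theorem}

Part (iii) is proved in Appendix~\ref{app:erase}, and the rest in Appendix~\ref{app:below}. The last assertion of the theorem shows that below $c_\star$ no example has its noise erased.

We next restore the strong feature. It is now large enough to be learned before any noise is memorized.

\begin{theorem}[Learning the weak feature and forgetting the strong one]\label{thm:strong}
Fix $a\in(0,1/2)$ and $c>c_\star$. There is $\kappa>0$ such that the following holds for large $d$ under Assumption~\ref{ass} with $b\ge d^{-2\kappa}$. Condition on labels and types for which each class has at least $n/8$ strong examples and at least one weak example. With probability $1-O(d^{-\kappa})$, for both $j=\pm1$:
\begin{enumerate}
\item[(i)] $A_j$ exceeds $1/3$ within $O(1)$ epochs.
\item[(ii)] After $O(\log d)$ epochs, all preactivations of weak examples are negative forever.
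\item[(iii)] At all times $t\ge d^{16\kappa}$, each of $|A_j|$, $|1-B_j|$ and $\Lt$ is at most $d^{-\kappa}$. The training loss tends to zero.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:strong}. After erasure, a weak example can be fitted only by $B_j=1$. The strong examples then force $A_j\approx0$. The bound on $\Lt$ holds for every proportion of weak data in the test distribution.

\begin{remark}[Scope]
The exponent $\kappa$ depends on $c$ and is not optimized, and the two critical values of $c$ are not covered. The lower bounds in Theorem~\ref{thm:main} concern the squared test loss, not the classification error. Arbitrarily weak signals can be recovered because the noise is orthogonal to them, as in \citet{cao}, \citet{lu} and \citet{huang}. We prove that $c_\star$ is sharp only for $\ub=0$.
\end{remark}

\section{Conclusions}

At low SNR, a large learning rate helps this network in two ways. Oscillation transfers just enough of the fit from noise to signal to restore stability. Overshoot removes the noise from the fit altogether, and it begins where sign stability ends. Since erasure is irreversible, the test loss jumps between the two regimes. It remains open whether erasure persists when $d$ is only of order $n^2$, where interference between examples may reactivate neurons.

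\appendix

\section{Preliminary Lemmas}

The letter $K$ and the notation $O(\cdot)$ refer to constants that depend only on $(c,\gamma)$ or $(a,c)$, never on $\kappa$. We choose $\kappa$ after these constants, and then take $d$ large. We write $\hO(x)$ for a quantity of absolute value at most $d^{K\kappa}x$, and $\hOm(x)$ for one that is at least $d^{-K\kappa}x$. Put
\[
\eps=d^{-1/4},\qquad\nu=d^{-1/2}\log d,\qquad\Delta=n\nu\sqrt m=\hO(\eps^2).
\]
Note that $b\le\kappa/\log d$. Epochs are numbered from $0$.

\begin{lemma}[Initialization]\label{lem:init}
Given the labels and types, the following hold with probability $1-O(d^{-\kappa})$.
\begin{enumerate}
\item[(a)] Any training noise patches satisfy $|\ip{\bxi}{\bxi'}/(\sigma_p^2d)-\mathbf 1\{\bxi=\bxi'\}|\le\nu$. Also $\|\wb_{j,r}^{(0)}\|^2\le2\sigma_0^2d$ for all $j,r$.
\item[(b)] Initially, every $X_i$ and the absolute value of every preactivation are both $\hO(\eps)$ and $\hOm(\eps)$. Moreover $X_i\le2\eps\log d$.
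\item[(c)] Initially, $A_j^\pm=\hO(a\eps^2)$, $A_j^+=\hOm(a\eps^2)$, and
\begin{equation}\label{eq:Bsmall}
B_j^\pm=\hO(b\eps^2),\qquad B_j^+=\hOm(b\eps^2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Bernstein's inequality and a union bound. Condition on the data, and let $\xb$ range over the nonzero vectors among $\pm\ub$, $\pm\vb$ and the noise patches. The $O(d^{2\kappa})$ numbers $\ip{\wb_{j,r}^{(0)}}{\xb}/(\sigma_0\|\xb\|)$ are standard normal. With probability $1-O(d^{-\kappa})$, all have absolute value in $[d^{-3\kappa},\log d]$. Except with probability $O(n2^{-m})$, for each $j$ and $\xb$ at least one of them is positive. This gives (b) and (c).
\end{proof}

We work on this event. In Theorem~\ref{thm:main} we also assume that each class has at least $n/4$ examples, which fails with probability at most $2d^{-1/8}$.

Suppose step $t$ uses example $i$. By \eqref{eq:sgd}, a preactivation $z$ of example $i'$ becomes
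\begin{equation}\label{eq:z}
z\pm\mathbf 1\{i'=i\}\,c\,\ell_t\,z_++O\big(\nu\sqrt m\,(X_i+Y_i)|\ell_t|\big),
\end{equation}
with the plus sign if $z$ is aligned. If $b|\ell_t|<1$, no inner product with $\vb$ changes sign. Hence for $j=y_i$,
\begin{equation}\label{eq:B}
B_j^\pm\longmapsto B_j^\pm(1\pm b\ell_t)^2,\qquad B_{-j}^\pm\text{ is unchanged}.
\end{equation}
At a strong step with $a|\ell_t|<1$, the same holds with $(A,a)$ in place of $(B,b)$. Weak steps do not change $A_j^\pm$. Since $nb\le\kappa$, the bounds \eqref{eq:Bsmall} persist through the first $O(\log d)$ epochs as long as $\ell_t=O(1)$.

Call a step on example $i$ \emph{tame} if $|\ell_t|,X_i,Y_i\le\log d$ at that step. Call a preactivation \emph{dead} once it has been at most $-\eps^{3/2}$.

\begin{lemma}[Interference does not accumulate]\label{lem:tame}
As long as all preceding steps are tame, the following hold.
\begin{enumerate}
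\item[(a)] Dead preactivations are negative.
\item[(b)] Initially negative preactivations are dead. If $c>1$, all opposed preactivations of a plain example are dead after its first visit.
\item[(c)] $\sqrt{\Lt}=\Big(\frac14\sum_j\big[\rho(1-B_j)^2+(1-\rho)(1-A_j-B_j)^2\big]\Big)^{1/2}+\hO(\eps^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a neuron $\wb$ and write $\Pi(\wb-\wb^{(0)})=\sum_{\bxi}\alpha_{\bxi}\bxi/(\sigma_p^2d)$, summing over the at most $2n$ training noise patches. Its preactivations satisfy
\begin{equation}\label{eq:alpha}
|z_{\bxi}-z_{\bxi}^{(0)}-\alpha_{\bxi}|\le2n\nu\|\alpha\|_\infty .
\end{equation}
The coefficient $\alpha_{\bxi}$ changes only at a visit to its own example with $0<z_{\bxi}\le\sqrt m\log d$, and then by at most $c\sqrt m\log^2d$. By \eqref{eq:alpha}, its new absolute value is at most $K\sqrt m\log^2d+\|\alpha\|_\infty/2$. Induction gives $\|\alpha\|_\infty\le2K\sqrt m\log^2d$ at all times. So the right side of \eqref{eq:alpha} is always $\hO(\eps^2)$. While $z_{\bxi}$ is negative, $\alpha_{\bxi}$ is constant, and $z_{\bxi}$ moves by $\hO(\eps^2)$ in total. This proves (a).

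The first claim in (b) follows from Lemma~\ref{lem:init}(b). At the first visit to a plain example, its preactivations are within $\hO(\eps^2)$ of their initial values, by \eqref{eq:z}. Also $B_j^\pm\le\hO(\eps^2)e^{2nb\log d}=\hO(\eps^2)$. Thus $\ell_t=1+\hO(\eps^2)$. A positive opposed preactivation $z=\hOm(\eps)$ therefore becomes $(1-c)z+\hO(\eps^2)\le-\eps^{3/2}$.

For (c), Lemma~\ref{lem:init}(a) gives $\sigma_p^2\|\Pi\wb\|^2\le K(\eps^2+n\|\alpha\|_\infty^2/d)=O(\eps^2)$. Fresh noise patches therefore contribute $O(\eps^2)$ to $f$ in $L^2$. The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\section{Proof for the Single Training Data Case (Proposition~\ref{prop:escape})}\label{app:escape}

Write $G=G_\mu$. Let $\Lambda_k$ be the set of $s$ for which $s,G(s),\dots,G^k(s)$ all lie in $[0,1]$. Since $\mu>\mu_\star$, the set $\Lambda_1$ consists of two closed intervals, separated by an open interval $J$ that contains the critical point. By induction, $\Lambda_k$ consists of $2^k$ intervals, each mapped diffeomorphically onto $[0,1]$ by $G^k$.

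\paragraph{Step 1: Expansion.}
Let $\varphi(s)=(s(1-s))^{-1/2}$. If $s$ and $G(s)$ lie in $(0,1)$, then
\[
0<1-G(s)\le1-\mu_\star s(1-s^2)=(1-\sqrt3s)^2(1+\sqrt3s/2).
\]
Consequently
\[
\Big(\frac{G'(s)\varphi(G(s))}{\varphi(s)}\Big)^2=\frac{\mu(1-3s^2)^2}{(1+s)(1-G(s))}\ge\frac{\mu(1+\sqrt3s)^2}{(1+s)(1+\sqrt3s/2)}\ge\mu .
\]
As $\int_0^1\varphi=\pi$ and $\varphi\ge2$, each component of $\Lambda_k$ has length at most $(\pi/2)\mu^{-k/2}$.

\paragraph{Step 2: Escape.}
The function $\log|G'|$ is Lipschitz on $\Lambda_1$. If $s,s'$ lie in one component of $\Lambda_k$, their $i$-th iterates lie in one component of $\Lambda_{k-i}$. The chain rule and Step~1 therefore give $|(G^k)'(s)|\le D|(G^k)'(s')|$, with $D$ independent of $k$. So for measurable $E\subset[0,1]$,
\[
D^{-1}|E||\Lambda_k|\le|\{s\in\Lambda_k:G^k(s)\in E\}|\le D|E||\Lambda_k| .
\]
Taking $E=J$ shows that $|\Lambda_k|\le\theta^k$ with $\theta=1-|J|/D$. Next take $E=\{s\in[0,1]:|G(s)-1|<\zeta\}$. Its measure is $O(\zeta)$, because $1$ is a regular value of $G$ on $[0,1]$. Summing over $k$, the points of $[0,1/2]$ whose orbits come within $\zeta$ of $1$, up to and including their exit time, have measure $O(\zeta)$. The points that have not exited after $h$ steps have measure at most $\theta^h$.

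\paragraph{Step 3: Small initial values.}
The upper bounds in \eqref{eq:growth} follow from $0\le G(s)\le\mu s$ on $[0,1]$. They imply $\sum_{k<k_0}3s_k^2\le3/(4(\mu^2-1))<1/2$. Hence
\[
s_k=\mu^ks_0\prod_{i<k}(1-s_i^2)\ge\frac{\mu^ks_0}2\quad(k\le k_0),\qquad
(G^{k_0})'(s_0)=\mu^{k_0}\prod_{i<k_0}(1-3s_i^2)\ge\frac1{4\mu\bar s}.
\]
Pulling the exceptional set of Step~2 back by $G^{k_0}$ proves the proposition.\qed

\section{Proofs for the Overshoot Regime}\label{app:erase}

\begin{proposition}[Erasure]\label{prop:erase}
Let $c>c_\star$. There are a deterministic time $t_1=\Theta(n\log d)$ and an event of probability $1-O(d^{-\kappa})$ on which the following holds. Suppose that $t\le t_1$, that all steps before $t$ are tame, and that $B_j^\pm\le\eps$ for both classes up to time $t$. Then every plain example has $X_i,Y_i=O(1)$ at time $t$. If $t=t_1$, all its preactivations are dead.
\end{proposition}

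\begin{proof}
\textbf{Step 1: The reference orbit.}
Fix a plain example $i$. Put $\mu=1+c$, $s_0=X_i^{(0)}\sqrt{c/\mu}$ and $\bar s=d^\kappa\eps$. By Lemma~\ref{lem:init}, $s_0=\hOm(\eps)$ and $s_0\le\bar s$.

Given the data, the initial aligned preactivations are a linear image of a standard Gaussian vector of dimension $N\le2m$. The number $s_0$ is a positively $1$-homogeneous function of that vector. Given its direction, either $s_0=0$, or $\log s_0$ is a translate of the logarithm of a $\chi_N$ variable, whose density is $O(\sqrt N)$. So on the range allowed by Lemma~\ref{lem:init}, $s_0$ has density $\hO(1/\bar s)$.

The exceptional set of Proposition~\ref{prop:escape} therefore has probability $\hO(\theta^h+\zeta)$ within that range. Choose $h=\lceil K_1\kappa\log d\rceil$ and $\zeta=d^{-K_1\kappa}$ for a large constant $K_1$. A union bound shows that no example is exceptional, with probability $1-O(d^{-\kappa})$. Set $t_1=n(k_0+h+1)$.

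We also need
\begin{equation}\label{eq:slower}
s_k=\hOm(1)\qquad(k_0\le k\le\tau).
\end{equation}
For $k=k_0$ this follows from \eqref{eq:growth}. It persists because $G_\mu(s)\ge s$ on $[0,1/2]$ and $G_\mu(s)\ge\zeta$ on $[1/2,1-\zeta]$.

\medskip\noindent\textbf{Step 2: SGD follows the reference orbit.}
By Lemma~\ref{lem:tame}, $Y_i=\hO(\eps)$ before the first visit and $Y_i=0$ afterwards. The only preactivations left to consider are the aligned, initially positive ones. Index them by $q$, and let $z_{k,q}$ be their values just before the visit in epoch $k$. Define
\[
\hat s_{k,q}=\frac{s_0z_{k,q}}{z_q^{(0)}},\qquad\omega_q=\frac{(z_q^{(0)})^2}{\sum_{q'}(z_{q'}^{(0)})^2},\qquad e_k=\max_q|\hat s_{k,q}-s_k| .
\]
The ratios $s_0/z_q^{(0)}$ are both $\hO(1)$ and $\hOm(1)$, so $e_0=\hO(\eps^2)$.

Suppose that $k\le\tau$ and $e_k\le s_k/2$. Then all $z_{k,q}$ are positive, and $cX_i^2=\mu\sum_q\omega_q\hat s_{k,q}^2$. By \eqref{eq:z},
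\[
\hat s_{k+1,q}=\mu\hat s_{k,q}\Big(1-\sum_{q'}\omega_{q'}\hat s_{k,q'}^2+O(\eps)\Big)+\hO(\eps^2).
\]
The same formula describes the rescaled preactivations at all times between the two visits. Since $\sum_q\omega_q=1$, it gives
\[
e_{k+1}\le\mu(1+5s_k^2)e_k+K\eps s_k+\hO(\eps^2).
\]
By \eqref{eq:growth}, $\prod_{k<k_0}(1+5s_k^2)=O(1)$. Hence for $k\le k_0$,
\[
e_k\le K\mu^k\big(k\eps s_0+\hO(\eps^2)\big)=\hO(\eps)s_k .
\]
For $k_0\le k\le\tau$ we have $s_k\le\mu$. So $e_k\le K^{h+1}\hO(\eps)=\hO(\eps)$ for $k_0\le k\le\tau+1$. Together with \eqref{eq:slower}, these bounds maintain the hypothesis $e_k\le s_k/2$ through $k=\tau$. They also give $X_i=O(1)$.

Finally, $s_\tau\ge1+\zeta$ implies $s_{\tau+1}\le-\zeta$. After the visit in epoch $\tau$, the rescaled preactivations are therefore at most $-\zeta/2$. So the preactivations are dead, and this happens by time $t_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
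All examples are plain. If the hypotheses of Proposition~\ref{prop:erase} hold up to a time $t<t_1$, then all residuals up to and including $\ell_t$ are $O(1)$. So step $t$ is tame and \eqref{eq:Bsmall} persists. By induction, all preactivations are dead at time $t_1$. From then on every update is parallel to $\vb$, so the preactivations never change again.

Fix a class, drop its index, and write $\ell=1-B$. By \eqref{eq:B}, a step on this class replaces $\ell$ by $(1-\lambda)\ell$, where
\begin{equation}\label{eq:lambda}
\lambda=bB^+(2+b\ell)+bB^-(2-b\ell).
\end{equation}
If $0<\ell\le2$ and $B^-\le\eps$, then $2bB^+\le\lambda<1$. Both conditions are then preserved, and $B^+$ increases. While $\ell\ge1/2$, each step multiplies $B^+$ by at least $1+b$. By \eqref{eq:Bsmall}, this lasts for $O(b^{-1}\log(d/b))$ steps on the class. Afterwards $B^+\ge1/2$, so each step multiplies $\ell$ by at most $1-b$. Every epoch contains at least $n/4$ steps on the class, and $t_1=O(b^{-1}\log d)$. This proves the bound on $1-B_j$. Lemma~\ref{lem:tame}(c) then gives $\Lt=\hO(1/d)\le d^{-0.9}$.
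\end{proof}

\section{Proofs for the Convergent and Oscillating Regimes}\label{app:below}

Let $\ub=0$, $c<c_\star$ and $c\ne1$. Put $\beta=(1-1/c)_+$ and $\delta=nb+\Delta+\eps\le2\kappa$. It suffices to prove the theorem with $O(\gamma)$ in place of $\gamma$, with an absolute implied constant. We may assume that $\beta+3\gamma<1$, and that $3\gamma<\beta$ if $c>1$.

\subsection{One Epoch}
Variables are now evaluated at the start of an epoch, and a prime refers to the next epoch. Let $g_i=1-B_{y_i}-X_i^2+Y_i^2$ and $\|g\|=\max_i|g_i|$. Let $\hat g_i$ be the residual at the actual visit to example $i$.

Suppose that all $X_i,Y_i,B_j^\pm$ are $O(1)$. By \eqref{eq:z} and \eqref{eq:B}, step $t$ changes the residual of a not yet visited example by $O((b+\nu\sqrt m)|\ell_t|)$. Induction over the epoch gives $|\ell_t|\le2\|g\|$. So all steps are tame, and
\begin{equation}\label{eq:epoch}
\begin{aligned}
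\hat g_i&=g_i+O(\delta\|g\|),& (B_j^\pm)'&=B_j^\pm\prod_{i:y_i=j}(1\pm b\hat g_i)^2,\\
X_i'&=X_i(1+c\hat g_i)_++O(\Delta\|g\|),\qquad& Y_i'&=Y_i(1-c\hat g_i)_++O(\Delta\|g\|).
\end{aligned}
\end{equation}
If also $Y_i^2\le\eps$, substituting $X_i^2=1-B_{y_i}-g_i+Y_i^2$ gives
\begin{equation}\label{eq:linear}
g_i'=\big(1-2c(1-B_{y_i})\big)g_i+O\big((\|g\|+\delta)\|g\|\big).
\end{equation}

If $c>1$, all opposed preactivations are dead after epoch $0$, by Lemma~\ref{lem:tame}. A step on class $-j$ then moves $\wb_{j,r}$ only along $\vb$. It changes neither $B_j^\pm$ nor any $X_i$ of class $j$, and all $Y_i$ remain zero. So from epoch $1$ on, \eqref{eq:epoch} and \eqref{eq:linear} hold for each class separately, with $\|g\|$ taken over that class.

We argue by induction over epochs, with the hypothesis
\begin{equation}\label{eq:H}
B_j^-\le\eps,\qquad Y_i^2\le\eps,\qquad B_j\le\beta+2\gamma\qquad\text{for all }i,j.
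\end{equation}
Steps 1 and 2 derive consequences of \eqref{eq:H}, including $X_i=O(1)$. Steps 3 and 4 show that it persists.

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}

\paragraph{Step 1: The noise is trapped.}
For example $i$ put $\mu=1+c(1-B_{y_i})$ and $s=X_i\sqrt{c/\mu}$. Under \eqref{eq:H}, $\mu$ lies in a fixed compact subinterval of $(1,\mu_\star)$. So there are constants $\gamma_0,s_\star>0$ such that, for all such $\mu$,
\[
\min\{(1+2\gamma_0)s,\,2s_\star\}\le G_\mu(s)\le1-2\gamma_0\qquad(0\le s\le1-\gamma_0).
\]
On this range, \eqref{eq:epoch} gives $1+c\hat g_i=\mu(1-s^2)+O(\delta)\ge1/K$ and $s'=G_\mu(s)+O(\delta s+\Delta)$. Initially $s=\hOm(\eps)$, which is much larger than $\Delta$. By induction,
\[
\min\{(1+\gamma_0)s,\,s_\star\}\le s'\le1-\gamma_0 .
\]
Thus $X_i$ is always $O(1)$ and $\hOm(\eps)$. From some epoch $k_2=O(\log d)$ on, $s\in[s_\star,1-\gamma_0]$ for every example. Inside an epoch, $X_i$ is within $O(\Delta)$ of one of its two endpoint values. This gives the last assertion of the theorem. The bounds \eqref{eq:Bsmall} hold through epoch $k_2$.

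\paragraph{Step 2: Stable states absorb the trajectory.}
Suppose that at some epoch $k\ge k_2$, the values $c(1-B_j)$ lie in a fixed compact subinterval of $(0,1)$. For $c>1$ we consider a single class. We claim that $\|g\|$ tends to zero, and that its sum over all later epochs is $O(1)$. By \eqref{eq:epoch}, $B_j^\pm$ then changes only by a total factor $1+O(\delta)$.

For $1<\mu<2$, the map $G_\mu$ has no $2$-cycle in $[0,1]$. Indeed, a cycle $\{s,ps\}$ with $p\ne1$ would satisfy $\mu(1-s^2)=p$ and $\mu(1-p^2s^2)=1/p$, which force $\mu=p+1/p>2$. By the theorem of \citet{coppel}, if a continuous self-map of a compact interval has no $2$-cycle, then every orbit converges to a fixed point. Here $0$ is repelling and $(0,1)$ is invariant. So all orbits in $(0,1)$ converge to $\sqrt{1-1/\mu}$, which corresponds to $X_i^2=1-B_{y_i}$. This fixed point has multiplier $3-2\mu\in(-1,1)$, so the convergence is uniform on compact sets of $(\mu,s)$.

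Given a small constant $r_0$, it follows that $\|g\|\le r_0$ after $O(1)$ epochs, provided $\delta$ is small enough. From then on \eqref{eq:linear} contracts $\|g\|$ by a constant factor per epoch, as long as $c(1-B_j)$ stays in a slightly larger compact subinterval of $(0,1)$. The total movement of $B_j$ is $O(\delta)$, so it does stay there. This proves the claim.

\paragraph{Step 3: The case $c<1$.}
Apply Step~2 at epoch $k_2$. Then \eqref{eq:Bsmall} holds forever, and the sum of $\|g\|$ over all epochs is $O(\log d)$. By \eqref{eq:epoch}, $X_i'Y_i'\le X_iY_i+O(\Delta\|g\|)$. Hence $X_iY_i=\hO(\eps^2)$, and so $Y_i=\hO(\eps)$. This maintains \eqref{eq:H}. Since $\|g\|\to0$, the training loss tends to zero. Lemma~\ref{lem:tame}(c) completes part (i).

\paragraph{Step 4: The case $1<c<c_\star$.}
Fix a class and drop its index. If $B$ ever reaches $\beta+\gamma$, apply Step~2 at the first such epoch. There $c(1-B)=1-c\gamma+O(\delta)$. So $B$ stays within $O(\delta)$ of $\beta+\gamma$ forever. In all cases the upper bound on $B$ in \eqref{eq:H} persists.

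For the lower bound, consider an interval of epochs, beginning at or after $k_2$, each of which starts with $B\le\beta-\gamma$. Let $S_p$ be the sum of $\|g\|^p$ over this interval. By \eqref{eq:linear}, there is a constant $r_0>0$ such that on the interval
\begin{equation}\label{eq:repel}
\|g\|\le r_0\quad\Longrightarrow\quad\|g'\|\ge(1+c\gamma)\|g\| .
\end{equation}
Each maximal run of epochs with $\|g\|\le r_0$ therefore contributes $O(1)$ to $S_1$. There are at most $1+S_2/r_0^2$ such runs, and the other epochs contribute at most $S_2/r_0$. Hence $S_1\le K(1+S_2)$.

By Step~1, $X_i$ and $1+c\hat g_i$ lie between positive constants. So \eqref{eq:epoch} gives
\[
\log X_i'-\log X_i\le c\hat g_i-\hat g_i^2/K+K\Delta\|g\| .
\]
Sum over the class and the interval, and let $Q=\sum\hat g_i^2\ge S_2/2$. The left side telescopes, so $\sum\hat g_i\ge Q/K-Kn-Kn\Delta S_1$. Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Since $b$ and $n\Delta$ tend to zero with $d$,
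\begin{equation}\label{eq:drift}
\log\frac{B^+_{\mathrm{end}}}{B^+_{\mathrm{start}}}\ge2b\sum\hat g_i-2b^2Q\ge\frac{bS_2}K-Knb .
\end{equation}

In particular, $B^+$ loses at most a factor $1-O(\delta)$ over any such interval. So after epoch $k_2$ it never falls below half its value at $k_2$. The product $B^+B^-$ is nonincreasing by \eqref{eq:B}, so $B^-=\hO(\eps^2)$. This maintains \eqref{eq:H}. It also follows that once $B>\beta-\gamma$ at the start of an epoch, we have $|B-\beta|\le3\gamma$ at all later times.

Suppose that $B$ never exceeds $\beta-\gamma$ at the start of an epoch. Since $B^+$ is bounded, \eqref{eq:drift} gives $\sum\|g\|^2<\infty$. By \eqref{eq:repel}, this forces $g=0$ at some finite epoch. We show that this has probability zero.

Fix the orders, and data satisfying Lemma~\ref{lem:init}(a). Off finitely many hyperplanes, weight space splits into open cones on which $f(\xb_i;\cdot)$ is a quadratic form, with Hessian $H$ say. On each cone the SGD step is a polynomial map. The Jacobian of that polynomial at the origin is $I+\eta y_iH$. Every eigenvalue of $\eta H$ is $0$, $\pm b$ or $\pm c(1+O(\nu))$. As $c\ne1$, the Jacobian determinant is a nonzero polynomial. So the step is a local diffeomorphism almost everywhere, and preimages of null sets are null. The set $\{\Wb:y_if(\xb_i;\Wb)=1\}$ is null by homogeneity. Almost surely, the iterates never enter it.

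Hence $|B-\beta|\le3\gamma$ at all large times. Lemma~\ref{lem:tame}(c) completes part (ii).\qed

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

Let $t_1$ be as in Proposition~\ref{prop:erase}. Put $\chi=d^{-2\kappa}\le b$, $T=t_1+n\lceil\chi^{-7}\rceil\le d^{16\kappa}$ and $M=1+3\eps$.

\paragraph{Step 1: Boundedness up to time $T$.}
We show by induction that up to time $T$ all steps are tame and
\begin{equation}\label{eq:inv}
A_j^+,B_j^+\le M,\qquad A_j^-,B_j^-\le\eps,\qquad|z|\le\eps^{3/4}\text{ for all preactivations of strong examples}.
\end{equation}
Fix a class, drop its index, and put $g=1-A-B$. Under \eqref{eq:inv}, the residual at a strong step satisfies
\begin{equation}\label{eq:res}
|\ell-g|\le\eps,\qquad-A^+-4\eps\le\ell\le M-A^+-B^+ .
\end{equation}
So strong steps are tame and have $a|\ell|<0.6$. Proposition~\ref{prop:erase} now applies inductively, as in Appendix~\ref{app:erase}. Until $t_1$, weak steps have $\ell=O(1)$ and \eqref{eq:Bsmall} holds. From $t_1$ on, the preactivations of weak examples are dead. Weak steps then have $\ell=1-B\in[-3\eps,M-B^+]$.

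For $q\in\{a,b\}$ we have $2qM<1$. So the map $x\mapsto x(1+q(M-x))^2$ is increasing on $[0,M]$, and it fixes $M$. Hence the bounds $A^+,B^+\le M$ persist. The next step recovers the other bounds in \eqref{eq:inv}.

\paragraph{Step 2: Strong examples do not memorize noise.}
Let $t_0$ be the first time at which $A^+\ge1/2$. Before $t_0$ and $t_1$, strong steps have $\ell\ge1/3$. Initially $A^+\ge1/d$, and each epoch has at least $(\log d)/8$ strong steps on the class. So $t_0$ falls within the first $O(1)$ epochs, which proves (i). We claim that
\begin{equation}\label{eq:tv}
\sum|\ell_t|\le K\log T=O(\kappa\log d),
\end{equation}
where the sum is over strong steps on the class from $t_0$ up to the current time.

First consider the positive parts. A strong step replaces $g$ by $g-\lambda\ell=(1-\lambda)g+\lambda(g-\ell)$, where
\[
\lambda=aA^+(2+a\ell)+aA^-(2-a\ell)+bB^+(2+b\ell)+bB^-(2-b\ell).
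\]
By \eqref{eq:res}, $A^+(2+a\ell)\le A^+(2+a(M-A^+))\le2M$. So $0\le\lambda\le2a+o(1)<1$, and the new value of $g$ is at most $\max\{g,\eps\}$. A weak step increases $g$ by at most $\eps$. Before $t_1$ this follows from \eqref{eq:Bsmall}, and afterwards from \eqref{eq:lambda} and $\ell\ge-3\eps$.

Starting from $t_0$, consider the initial run of strong steps with $g>\eps$. On this run $\ell>0$, so $A^+$ increases within $[1/2,M]$. The residuals on the run therefore sum to $O(1)$. Once $g\le\eps$, all later strong steps have $\ell\le(T+2)\eps$. Since $T^2\eps=o(1)$, we conclude that $\sum(\ell_t)_+=O(1)$.

For the signed sum, the lower bound in \eqref{eq:res} shows that a strong step replaces $1/A^+$ by at most $(1+K\eps)/A^++K$. So $A^+\ge1/(KT)$ after $t_0$. It follows that
\[
2a\sum\ell_t\ge\sum\log(1+a\ell_t)^2\ge-\log(KT).
\]
Since $|\ell|=2\ell_+-\ell$, this proves \eqref{eq:tv}.

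Now $A^-$ is nonincreasing before $t_0$, and by \eqref{eq:tv} it grows by a factor $\hO(1)$ afterwards. After $t_1$, $B^-$ also grows by a factor $\hO(1)$, because weak steps have $\ell\ge-3\eps$. So $A^-,B^-=\hO(\eps^2)$. A strong example is visited $O(1)$ times before $t_0$. By \eqref{eq:tv}, the product of $1+c|\ell_t|$ over all its visits is therefore $\hO(1)$. The error terms in \eqref{eq:z} sum to $\hO(\eps^2)$ over $T$ steps. Hence its preactivations are $\hO(\eps)$. This closes the induction for \eqref{eq:inv}.

\paragraph{Step 3: A potential function.}
Let $P$ be the projection onto the span of $\ub$, $\vb$ and the noise patches of the strong examples. Define
\begin{align*}
\Psi&=\frac1{2\eta}\sum_{j,r}\|P\wb_{j,r}\|^2-\frac1b\sum_j(1+\log B_j^+)\\
&=\sum_j\Big[\frac{A_j^++A_j^-}a+\frac{B_j^-+(B_j^+-1-\log B_j^+)}b\Big]+Z .
\end{align*}
By Lemma~\ref{lem:init}(a), $Z$ is within a factor $2$ of $(cm)^{-1}\sum z^2$, summed over the preactivations of strong examples. Every term in the second line is nonnegative.

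Consider a step after $t_1$ on an example $i$ of class $j$. While the preactivations of weak examples are negative, each block of $\nabla f$ lies in the range of $P$. By homogeneity, $\ip{\Wb}{y_i\nabla f}=2(1-\ell)$. So the step changes $\Psi$ by
\[
2\ell(1-\ell)+\frac\eta2\ell^2\|\nabla f\|^2-\frac2b\log(1+b\ell)\le-\ell^2\Big(2-2b-\frac\eta2\|\nabla f\|^2\Big).
\]
Moreover
\[
\frac\eta2\|\nabla f\|^2\le a(A_j^++A_j^-)+b(B_j^++B_j^-)+2c(X_i^2+Y_i^2).
\]
The right side is at most $2/3$ under \eqref{eq:inv}, and also whenever $\Psi\le\chi$. In either case,
\begin{equation}\label{eq:descent}
\Psi^{(t+1)}\le\Psi^{(t)}-\ell_t^2 .
\end{equation}

\paragraph{Step 4: Conclusion.}
By \eqref{eq:Bsmall} and \eqref{eq:inv}, $\Psi^{(t_1)}\le Kb^{-1}\log d\le\chi^{-2}$. By \eqref{eq:descent}, some epoch between $t_1$ and $T$ has $\sum\ell_t^2\le\chi^5$. In that epoch $\sum|\ell_t|\le\chi^2$, since $n\le1/\chi$. The epoch visits a weak and a strong example of each class. At its end we therefore have $|1-B_j^+|=O(\chi^2)$ and $A_j^+=O(\chi^2)$. Hence
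\[
\Psi\le O(\chi^2)+O(\chi^4/b)+\hO(\eps)\le\chi .
\]

While $\Psi\le\chi$ and the preactivations of weak examples are negative, the next step is tame. So those preactivations stay negative by Lemma~\ref{lem:tame}(a), and $\Psi$ does not increase by \eqref{eq:descent}. Both properties therefore hold forever, which proves (ii).

The bound $\Psi\le\chi$ gives $|A_j|\le\chi$ and $|1-B_j|\le K\sqrt{b\chi}\le d^{-\kappa}$. Lemma~\ref{lem:tame}(c) gives $\Lt=O(\chi)\le d^{-\kappa}$. Finally, \eqref{eq:descent} gives $\ell_t\to0$. The weights are bounded and every example is visited in every epoch, so the training loss tends to zero. This proves (iii).\qed

\end{document}
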